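\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\newcommand{\Log}{\mathop{\rm Log}\nolimits}

\begin{document}

\begin{center}
{\bf EXACT RANGE OF THE MODERATE DEVIATION THEOREM\\ FOR THE NEYMAN-PEARSON STATISTIC}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
{\small{\bf Abstract.} Let $V_n$ be the Neyman-Pearson statistic for uniformity against densities $1+\vartheta_na$, $\vartheta_n\to0$, and consider its deviations of size $\sqrt n x_n$, where $x_n\to0$ and $nx_n^2\to\infty$. For every square integrable $a$ we find an explicit sequence $\kappa_n$ such that the moderate deviation theorem holds with the Gaussian index $1/2$ if and only if $\limsup x_n/\kappa_n\leqslant1$. The index vanishes if and only if $x_n/\kappa_n\to\infty$. When $\limsup x_n/\kappa_n<1$ we obtain the asymptotics of the probability itself. For power, lognormal and Weibull tails of $a$, and $n\vartheta_n^2\to\infty$, we evaluate $\kappa_n$ and the logarithmic asymptotics beyond it. We also give a criterion for merely integrable $a$, provided $V_n$ is asymptotically standard normal.\\

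\noindent{\it Key words and phrases: testing for uniformity, Neyman-Pearson statistic, moderate deviations, unbounded alternatives, triangular arrays.\\
MSC Subject Classification: 62G10, 60F10, 62G20.}}
\end{quotation}

\vspace{0.4cm}
\noindent{\bf 1. Introduction}\\

In the intermediate approach (Kallenberg, 1983; Inglot, Ledwina and \'Cmiel, 2019) tests are compared at significance levels which tend to zero slower than exponentially. This requires the null probabilities of moderate deviations (MD) of a test statistic $T_n$. Call a positive sequence $x_n$ {\it admissible} if $x_n\to0$ and $nx_n^2\to\infty$. The MD index of $T_n$ along such a sequence is
$$-\lim_{n\to\infty}\frac1{nx_n^2}\log Pr(T_n\geqslant\sqrt nx_n).\eqno(1)$$
We ask along which sequences the Neyman-Pearson statistic for uniformity has the Gaussian index $1/2$.

Let $X_1,\dots,X_n$ be independent with the uniform distribution $P_0$ on $[0,1]$. The alternatives have densities $1+\vartheta_na(t)$, where $0<\vartheta_n\to0$ and $a$ is a fixed nonzero integrable function. Thus $a$ is bounded from below and has integral zero. Except where the contrary is stated, we assume
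$$\int_0^1a(t)dt=0,\qquad\int_0^1a^2(t)dt=1.\eqno(2)$$
Let $e_{0n}$ and $\sigma_{0n}^2$ be the mean and the variance of $\log(1+\vartheta_na(X_1))$, and put
$$Y_{ni}=\frac{\log(1+\vartheta_na(X_i))-e_{0n}}{\sigma_{0n}},\qquad S_n=\sum_{i=1}^nY_{ni},\qquad V_n=\frac{S_n}{\sqrt n}.\eqno(3)$$
With $\Pi_n(x)=P_0^n(V_n\geqslant\sqrt nx)$, the MD theorem for $V_n$ is the relation
$$-\lim_{n\to\infty}\frac1{nx_n^2}\log\Pi_n(x_n)=\frac12.\eqno(4)$$

For bounded $a$, (4) holds for all admissible $x_n$ (Inglot and Ledwina, 1996; see also Inglot, 2020, Theorem 1). For unbounded $a$ and $n\vartheta_n^2\to\infty$, Inglot (2020) proved (4) when $\limsup x_n/\vartheta_n<1/3$. The largest deviations covered in the literature known to us are those of Inglot (2019, Proposition 7), where a theorem of Ermakov (2004) yields (4) for $2\delta\sigma_{0n}<x_n<2(1-\delta)\sigma_{0n}$, $\delta>0$. Here $\sigma_{0n}/\vartheta_n\to1$. In the opposite direction, Inglot (2020) considered
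$$a_r(t)=\frac{\sqrt{1-2r}}r\left(\frac{1-r}{t^r}-1\right),\qquad0<r<\frac12,$$
and showed that the index is zero for certain $x_n$ of larger order than $\vartheta_n^q$, $q<r$. He left the intermediate sequences open. He also conjectured that $x_n=O(\vartheta_n)$ is necessary for (4) when $a$ lacks higher moments.

We determine the range of (4) for every $a$ satisfying (2) and every $\vartheta_n\to0$, with the sharp constant and without any regularity of the tail of $a$ (Theorem 1). In the interior of this range we strengthen (4) to an asymptotic formula for $\Pi_n(x_n)$ itself (Theorem 2). For $a_r$ and $n\vartheta_n^2\to\infty$ the range ends at
$$\frac{\vartheta_n}r+\sqrt{\frac{1-2r}r\,\frac{\log n}n},$$
and we find the asymptotics of $\log\Pi_n(x_n)$ for all admissible $x_n$ (Theorem 3). The conjecture turns out to be true or false according to the rate of $\vartheta_n$. Theorem 4 replaces square integrability by asymptotic normality of $V_n$.

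General conditions for the MD principle were given by Ledoux (1992) and Eichelsbacher and L\"owe (2003) for i.i.d.\ summands, and by Merlev\`ede and Peligrad (2009) for triangular arrays. That principle requires (4) for all multiples of $x_n$ at once, so it cannot locate the end of the range. Frolov (2005) treats arrays with one-sided moments of order greater than 2, in zones defined by Lyapunov ratios. Ermakov (2026) approximates log-likelihood ratios when the deviation and the distance to the alternative are of the same order.

Our proofs compare a Gaussian deviation of the whole sample with a deviation produced by exceptionally large summands. This idea goes back to A.~V.~Nagaev (1969); see also S.~V.~Nagaev (1979), Hahn and Klass (1997) for arbitrary distributions, and Klein, Lagnoux and Petit (2020) for semiexponential arrays. The results are stated in Section 2 and proved in Section 3. The form of this comparison that we need is proved in the Appendix.

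We write $c_n\sim d_n$ if $c_n/d_n\to1$. Also $v_+=\max(v,0)$, $E[Z;A]=EZ{\bf1}_A$ and $Y_n=Y_{n1}$. Probabilities $P$ and expectations $E$ refer to the null hypothesis.\\

\noindent{\bf 2. The range of moderate deviations for $V_n$}\\

For $u>0$ put
$$H(u)=-\log P_0(a\geqslant u),\qquad G(u)=\log\frac e{u^2P_0(a\geqslant u)},$$
the value $\infty$ being allowed. By (2), $G\geqslant1$ and $G(u)\to\infty$ as $u\to\infty$. Define
$$\kappa_n=\vartheta_n\left(2+\inf_{u>0}\left\{\frac{\log(1+\vartheta_nu)}{2n\vartheta_n^2}+\frac{G(u)}{\log(1+\vartheta_nu)}\right\}\right).\eqno(5)$$

{\bf Theorem 1.} {\it Suppose (2) holds and $x_n$ is admissible. Put $\gamma_n=\min(1,\kappa_n/x_n)$. Then
$$\frac{\gamma_n^2}2-o(1)\leqslant-\frac1{nx_n^2}\log\Pi_n(x_n)\leqslant\frac12-\frac{(1-\gamma_n)^2}2+o(1).\eqno(6)$$
In particular,\\
(i)\quad (4) holds if and only if $\limsup_{n\to\infty}x_n/\kappa_n\leqslant1$;\\
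(ii)\quad the index (1) of $V_n$ is zero if and only if $x_n/\kappa_n\to\infty$.}\\

Let $p(a)=\sup\{p:a\in L_p(0,1)\}\in[2,\infty]$.\\

{\bf Corollary.} {\it Suppose (2) holds.\\
(i)\quad For any given $\vartheta_n\to0$, (4) holds for all admissible $x_n$ if and only if $\int_0^1e^{\lambda a(t)}dt<\infty$ for some $\lambda>0$.\\
(ii)\quad Always $\liminf\kappa_n/\vartheta_n\geqslant p(a)$. There is a sequence $\varepsilon_n\to0$, depending only on $a$, such that $\kappa_n/\vartheta_n\to p(a)$ whenever $\varepsilon_n\leqslant\vartheta_n\to0$.\\
(iii)\quad There is a sequence $\omega_n\to\infty$, depending only on $a$, such that $\kappa_n\geqslant\omega_n/\sqrt n$.}\\

{\bf Remark.} Let $p(a)<\infty$. By (ii), $p(a)$ is the largest constant $C$ such that $\limsup x_n/\vartheta_n\leqslant C$ implies (4) for all $\vartheta_n\to0$ and all admissible $x_n$. Moreover, $x_n=O(\vartheta_n)$ is necessary for (4) if $\vartheta_n\to0$ slowly enough. By (iii), it is not necessary if $n\vartheta_n^2\to\infty$ slowly enough.\\

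Strictly below $\kappa_n$ the logarithm in (4) can be removed, with no further assumption on $a$. Put
$$\varphi_n(\lambda)=E[e^{\lambda Y_n};Y_n\leqslant\sqrt n],\qquad I_n(x)=\sup_\lambda\{\lambda x-\log\varphi_n(\lambda)\}.$$

{\bf Theorem 2.} {\it Suppose (2) holds, $x_n$ is admissible and $\limsup x_n/\kappa_n<1$. Then $I_n(x_n)\sim x_n^2/2$ and}
$$\Pi_n(x_n)\sim\frac{\exp\{-nI_n(x_n)\}}{\sqrt{2\pi n}\,x_n}.\eqno(7)$$

For the usual types of tails we can evaluate $\kappa_n$ and describe what happens beyond it.\\

{\bf Theorem 3.} {\it Suppose (2) holds, $n\vartheta_n^2\to\infty$, and one of the following is satisfied as $u\to\infty$.\\
(a)\quad $H(u)\sim p\log u$, $p>2$. Put $\nu_n=p\vartheta_n$ and $d_n=\sqrt{(p-2)(\log n)/n}$.\\
(b)\quad $H(u)\sim c\log^2u$, $c>0$. Put $\nu_n=4c\vartheta_n\log(1/\vartheta_n)$ and $d_n=0$.\\
(c)\quad $H(u)\sim cu^\beta$, $c>0$, $0<\beta<1$. Put $\nu_n=cm_\beta\vartheta_n^{1-\beta}$ and $d_n=0$, where $m_\beta=\min_{v>0}v^\beta/\log(1+v)$.\\
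Then $\kappa_n\sim\nu_n+d_n$, and for every admissible $x_n$}
$$-\log\Pi_n(x_n)\sim\begin{cases}nx_n^2/2,&x_n\leqslant\nu_n+d_n,\\[1mm] nd_n^2/2+n\nu_n(x_n-\nu_n/2),&x_n>\nu_n+d_n.\end{cases}\eqno(8)$$

The function $a_r$ falls under (a) with $p=1/r$, so (8) covers all the sequences left open by Inglot (2020). In case (a) the condition $x_n=O(\vartheta_n)$ is necessary for (4) exactly when $\liminf n\vartheta_n^2/\log n>0$. The term $d_n$ alone is the classical boundary for i.i.d.\ summands with a power tail (see S.~V.~Nagaev, 1979). Case (a) also shows that both bounds in (6) are attained: the lower one if $n\vartheta_n^2/\log n\to0$, and the upper one if $n\vartheta_n^2/\log n\to\infty$.

After transformation onto $(0,1)$, contamination of $N(0,1)$ by $N(0,s^2)$, $1<s^2<2$, gives (a) with $p=s^2/(s^2-1)$. Contamination by $N(\mu,1)$, $\mu\ne0$, gives (b) with $c=1/(2\mu^2)$.

Finally, we drop square integrability. For $y>0$ let $\bar F_n(y)=P(Y_n\geqslant y)$ and
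$$g_n(y)=\log\frac e{y^2\bar F_n(y)}\geqslant1,\qquad x_n^*=\inf_{y>0}\left\{\frac y{2n}+\frac{g_n(y)}y\right\}.\eqno(9)$$
We shall use the condition of Lindeberg type (cf.\ Merlev\`ede and Peligrad, 2009)
$$E[Y_n^2;Y_n>\varepsilon/x_n]\to0\quad\mbox{for every }\varepsilon>0.\eqno(10)$$

{\bf Theorem 4.} {\it Let $a$ be merely integrable and let $x_n$ be admissible.\\
(i)\quad Suppose $V_n$ converges in distribution to $N(0,1)$. Then (4) holds if and only if (10) holds and $\limsup x_n/x_n^*\leqslant1$.\\
(ii)\quad If $a(t)=(1-r)t^{-r}-1$, $1/2<r<1$, and $n\vartheta_n^{1/r}\to\infty$, then (4) holds if and only if $x_n=o(\vartheta_n^{1/(2r)})$.}\\

In the setting of (ii), Inglot (2019, Proposition 5) showed that $-\log\Pi_n(x_n)$ is at least of order $nx_n^2$ when $x_n=O(\vartheta_n^{1/(2r)})$.\\

\noindent{\bf 3. Proofs}\\

All estimates are meant for large $n$, and all arguments apply equally along subsequences. We often omit the index $n$, and write $\sigma$, $e_0$ for $\sigma_{0n}$, $e_{0n}$. Put
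$$N=nx_n^2,\qquad\ell(u)=\vartheta^{-1}\log(1+\vartheta u)\leqslant u.$$

{\bf Lemma 1.} {\it For integrable $a$ there is a constant $K$ such that $Y_n\geqslant-K$. Under (2), $e_0=o(\vartheta)$, $\sigma\sim\vartheta$, and (10) holds for every positive $x_n\to0$.}\\

\noindent{\bf Proof.} We have $\ell(a)\to a$ pointwise and $|\ell(a)|\leqslant2|a|$. Since
$$\sigma^2/\vartheta^2=\frac12\int_0^1\!\!\int_0^1\big(\ell(a(s))-\ell(a(t))\big)^2ds\,dt,$$
Fatou's lemma gives $\liminf\sigma/\vartheta>0$. Also $e_0\leqslant0$ by Jensen's inequality, and $a$ is bounded from below. This proves the first claim. Under (2), $\ell(a)\to a$ in $L_2$, whence $e_0=o(\vartheta)$ and $\sigma\sim\vartheta$ (cf.\ Inglot, 2020, Proposition 1). Then $|Y_n|\leqslant3|a(X_1)|+1$, which implies (10).\hfill$\Box$\\

Let $\Log v=\max(1,\log v)$. By a {\it system} we mean a finite, possibly empty, sequence of positive numbers $y_1,\dots,y_k$. Its {\it cost} is
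$$\frac{(nx_n-\sum_iy_i)_+^2}{2n}+\sum_{i=1}^k\Log\frac k{n\bar F_n(y_i)}.\eqno(11)$$
Let $R_n$ be the infimum of the costs of all systems. The empty system gives $R_n\leqslant N/2=o(n)$. The following auxiliary result is proved in the Appendix.\\

{\bf Proposition 1.} {\it For each $n$ let $Y_{n1},\dots,Y_{nn}$ be i.i.d.\ with mean 0 and variance 1, and bounded from below by a constant $-K$. Let $x_n$ be admissible and satisfy (10). Then $R_n\to\infty$ and $-\log P(S_n\geqslant nx_n)\sim R_n$. Moreover, there are systems with all $y_i\geqslant2\sqrt{n/R_n}$ and $s=\sum_iy_i\leqslant nx_n$ such that}
$$\frac{(nx_n-s)^2}{2n}+\sum_{i=1}^k\log\frac{R_n}{n\bar F_n(y_i)}\leqslant(1+o(1))R_n.\eqno(12)$$

For these systems $R_n/n\geqslant e/y_i^2$, and therefore
$$\log\frac{R_n}{n\bar F_n(y_i)}\geqslant g_n(y_i).\eqno(13)$$

{\bf Lemma 2.} {\it Let $a$ be integrable, and let $x_n$ be admissible and satisfy (10). Then (6) holds with $\gamma_n^*=\min(1,x_n^*/x_n)$ in place of $\gamma_n$.}\\

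\noindent{\bf Proof.} We may assume that $\gamma_n^*\to\gamma\in[0,1]$.

{\it Lower estimate.} First let $x\leqslant x^*$. By (9), $g(y)\geqslant xy-y^2/(2n)$ for all $y>0$. Since $\sum y_i^2\leqslant s^2$, (12) and (13) give
$$(1+o(1))R\geqslant\frac{(nx-s)^2}{2n}+xs-\frac{s^2}{2n}=\frac N2.$$
Hence (4) holds. In the general case there is nothing to prove if $\gamma=0$. If $\gamma>0$, the sequence $x'=\gamma_n^*x\leqslant x^*$ is admissible and satisfies (10). So (4) holds for $x'$, and it remains to use $\Pi_n(x)\leqslant\Pi_n(x')$.

{\it Upper estimate.} For $\gamma=1$ use $R\leqslant N/2$. Otherwise fix $0<\varepsilon<1-\gamma$ and choose $y=y_n$ with
$$\frac y{2n}+\frac{g(y)}y\leqslant(1-\varepsilon)x.$$
Then $xy\geqslant g(y)\geqslant1$, so $y^2\bar F(y)\to0$ by (10). Hence $g(y)\to\infty$ and $xy\to\infty$. Put $w=y/(nx)<2$. Then
$$g(y)\leqslant N\big((1-\varepsilon)w-w^2/2\big).$$
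Take the system of $k=\lceil\varepsilon/w\rceil$ copies of $y$, and let $v=kw$. We have $\varepsilon\leqslant v<\varepsilon+w<3$ and $k/(n\bar F(y))=e^{g(y)-1}vxy$. Thus each logarithmic term in (11) is at most $g(y)+\log(3xy)$. Moreover,
$$k\log(3xy)=vN\frac{\log(3xy)}{xy}=o(N).$$
Therefore
$$\frac RN\leqslant\frac{(1-v)^2}2+(1-\varepsilon)v-\frac{vw}2+o(1)=\frac12-\varepsilon v+\frac{v(v-w)}2+o(1)\leqslant\frac{1-\varepsilon^2}2+o(1).$$
Apply Proposition 1 and let $\varepsilon\uparrow1-\gamma$.\hfill$\Box$\\

\noindent{\bf Proof of Theorem 1.} By Lemmas 1 and 2, (6) follows once we show that for every positive $x_n\to0$
$$\min(x_n,x_n^*)\sim\min(x_n,\kappa_n).\eqno(14)$$
Call $y=y_n$ and $u=u_n$ {\it linked} if $\sigma y+e_0=\log(1+\vartheta u)$, and denote this common value by $z$. Then $\bar F(y)=P_0(a\geqslant u)$. By Lemma 1, $y\to\infty$ if and only if $\ell(u)\to\infty$. In that case $u\to\infty$ and
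$$y\sim\ell(u)=z/\vartheta,\qquad\log(u/y)=z+O(\log(1+z))+o(1).\eqno(15)$$
Indeed, $u/\ell(u)=(e^z-1)/z$ lies between $e^z/(1+z)$ and $e^z$. Since $G(u)\to\infty$, we have $\log(1+z)=o(G(u)+z)$. So, provided $\bar F(y)>0$,
$$g(y)=G(u)+2\log(u/y)\sim G(u)+2z.$$
Consequently
$$\frac y{2n}+\frac{g(y)}y\ \sim\ 2\vartheta+\frac{\ell(u)}{2n}+\frac{G(u)}{\ell(u)}.\eqno(16)$$
The infima of the two sides of (16), over $y>0$ and $u>0$, are $x^*$ and $\kappa$. The two sides are at least $1/y$ and $1/\ell(u)$, respectively.

Along the indices with $x^*\leqslant x$, any asymptotically minimizing $y$ thus tends to infinity, and (16) gives $\kappa\leqslant(1+o(1))x^*$. In the same way $x^*\leqslant(1+o(1))\kappa$ along the indices with $\kappa\leqslant x$. This proves (14) and (6).

By (6), the middle expression there tends to $1/2$ if and only if $\gamma_n\to1$, and to $0$ if and only if $\gamma_n\to0$. These are (i) and (ii).\hfill$\Box$\\

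\noindent{\bf Proof of the Corollary.} (iii) For $u\leqslant n^{1/4}$ the right side of (16) is at least $n^{-1/4}$. For every $u$ it is at least $\sqrt{2G(u)/n}$. So we can take $\omega_n=\min\{n^{1/4},\inf_{u>n^{1/4}}\sqrt{2G(u)}\}$.

(i) Since $\ell(u)\leqslant u$, and $\ell(u)\to u$ for fixed $u$, we have $\kappa_n\to\inf_{u>0}G(u)/u$. As $G\geqslant1$, this limit is positive if and only if $\liminf_{u\to\infty}H(u)/u>0$. This is equivalent to the stated integrability. If the limit is positive, Theorem 1 gives (4) for every admissible sequence. If it is zero, then $x_n=2\kappa_n$ is admissible by (iii), and (4) fails for it.

(ii) Markov's inequality and integration of the tail give $p(a)=\liminf_{u\to\infty}H(u)/\log u$. Hence $c=\liminf_{u\to\infty}G(u)/\log u$ equals $p(a)-2$. If $c'<c$, there is $u_0$ such that $G(u)\geqslant c'\log(1+\vartheta u)$ for $u\geqslant u_0$ and $\vartheta\leqslant1$. For $u<u_0$ we have $G(u)/\log(1+\vartheta u)\geqslant1/(\vartheta u_0)\to\infty$. By (5), $\liminf\kappa_n/\vartheta_n\geqslant2+c$.

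If $c<\infty$, choose $u_n\to\infty$ with $u_n\leqslant n$ and $G(u_n)/\log u_n\to c$. Put $\varepsilon_n=1/\log u_n$. For $\vartheta_n\geqslant\varepsilon_n$ we have $\log(1+\vartheta_nu_n)\sim\log u_n=o(n\vartheta_n^2)$. Inserting $u_n$ in (5) gives $\limsup\kappa_n/\vartheta_n\leqslant2+c$.\hfill$\Box$\\

\noindent{\bf Proof of Theorem 2.} By (14) applied to $2x_n$, there is $\varepsilon\in(0,1/3)$ with $(1+3\varepsilon)x\leqslant x^*$. Hence
$$y^2\bar F(y)\leqslant\exp\{1-(1+3\varepsilon)xy+y^2/(2n)\},\qquad y>0.\eqno(17)$$
Let $T=\varepsilon nx$, which exceeds $\sqrt n$, and let $0\leqslant\lambda\leqslant(1+\varepsilon)x$. For $0<y\leqslant T$, (17) gives $y^2\bar F(y)e^{\lambda y}\leqslant e^{1-\varepsilon xy}$. Taking $y=j/x$ we obtain
$$E[Y^2e^{\lambda Y};\ j\leqslant xY<j+1,\ Y\leqslant T]\leqslant4e^3e^{-\varepsilon j},\qquad j=1,2,\dots\eqno(18)$$
Summation over $j\geqslant\lfloor\sqrt N\rfloor$ yields
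$$nE[e^{\lambda Y};\sqrt n<Y\leqslant T]=O(e^{-\varepsilon\sqrt N}).\eqno(19)$$
We also have
$$xE[|Y|^3e^{(1+\varepsilon)x|Y|};Y\leqslant T]\to0.\eqno(20)$$
To see this, fix $\delta\in(0,1)$ and an integer $M\geqslant1$. The set $\{x|Y|\leqslant\delta\}$, which contains all negative values of $Y$, contributes at most $\delta e^{2\delta}$. The set $\{\delta<xY<M\}$ contributes $o(1)$ by (10). The rest contributes at most $4e^3\sum_{j\geqslant M}(j+1)e^{-\varepsilon j}$ by (18). Now let $\delta\to0$ and $M\to\infty$.

We split the event $\{S_n\geqslant nx\}$ according to the size of $Y^*=\max_iY_{ni}$.

{\it The case $Y^*\leqslant\sqrt n$.} Here we use the argument of Bahadur and Ranga Rao (1960). We have
$$\varphi(0)=1+O(1/n)=1+o(x^2),\qquad\varphi'(0)=O(n^{-1/2})=o(x),$$
and $\varphi''(0)\to1$ by (10). By (20), $\varphi''(\lambda)\to1$ uniformly in our range of $\lambda$. So, uniformly,
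$$\log\varphi(\lambda)=\lambda^2/2+o(x^2),\qquad(\log\varphi)'(\lambda)=\lambda+o(x),\qquad(\log\varphi)''(\lambda)\to1.$$
From now on $\lambda\sim x$ denotes the solution of $(\log\varphi)'(\lambda)=x$. Then $I(x)=\lambda x-\log\varphi(\lambda)\sim x^2/2$.

Let $Q$ have density $e^{\lambda Y}{\bf1}_{\{Y\leqslant\sqrt n\}}/\varphi(\lambda)$. Under $Q$, $Y$ has mean $x$ and variance $v^2\to1$. By (20), its third absolute central moment is $o(1/x)$. By the Berry-Esseen theorem, the distribution function of $\zeta=(S_n-nx)/(v\sqrt n)$ under $Q^n$ differs from the standard normal one, $\Phi$, by $o(N^{-1/2})$ uniformly. With $A=\lambda v\sqrt n\sim\sqrt N$ we get
\begin{align*}
e^{nI(x)}P(S_n\geqslant nx,\,Y^*\leqslant\sqrt n)&=E_{Q^n}[e^{-A\zeta};\zeta\geqslant0]=\int_0^\infty Ae^{-As}Q^n(0\leqslant\zeta\leqslant s)ds\\
&=\int_0^\infty Ae^{-As}\Big(\Phi(s)-\frac12\Big)ds+o(N^{-1/2})\sim\frac1{\sqrt{2\pi N}}.
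\end{align*}

{\it The case $\sqrt n<Y^*\leqslant T$.} Denote the left side of (19) by $\alpha$. By Markov's inequality the probability of this part is at most
$$e^{-\lambda nx}\big\{(\varphi(\lambda)+\alpha/n)^n-\varphi^n(\lambda)\big\}\leqslant e^{-nI(x)}(e^{\alpha/\varphi(\lambda)}-1)=e^{-nI(x)}o(N^{-1/2}).$$

{\it The case $Y^*>T$.} For fixed $w\in(0,1)$, Lemma 1 and Theorem 1 give
$$P(S_n-Y_{nn}\geqslant(1-w)nx)\leqslant\Pi_n\big((1-w)x-K/n\big)=\exp\{-(1-w)^2N/2+o(N)\}.$$
Put $w_j=\varepsilon+j\varepsilon^2$, $j\geqslant0$. Use the union bound over the summand exceeding $T$, and split its range at the points $w_jnx$ with $w_j\leqslant1$. The probability of this part is then at most
$$\sum_{j:\,w_j\leqslant1}n\bar F(w_jnx)\exp\{-(1-w_{j+1})_+^2N/2+o(N)\}.$$
We have $w_jnx\geqslant\sqrt n$ and $(1-w_{j+1})_+^2\geqslant(1-w_j)^2-2\varepsilon^2$. By (17), the $j$-th term is therefore at most $\exp\{-c_jN+o(N)\}$, where
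$$c_j=(1+3\varepsilon)w_j-\frac{w_j^2}2+\frac{(1-w_j)^2}2-\varepsilon^2=\frac12+3\varepsilon w_j-\varepsilon^2\geqslant\frac12+2\varepsilon^2.$$
The number of terms is fixed and $nI(x)\sim N/2$. So this part is negligible too, and (7) follows.\hfill$\Box$\\

\noindent{\bf Proof of Theorem 3.} The right side of (8) equals
$$B=\min\left\{\frac N2,\ \frac{nd^2}2+\min_{s\geqslant0}\left(\frac{(nx-s)^2}{2n}+\nu s\right)\right\}.$$
By Proposition 1, (8) amounts to $R\sim B$. Since $R\leqslant N/2$, the upper estimate of $R$ needs a proof only for $x>\nu+d$. The terms of the systems in (12) tend to infinity uniformly. Hence any asymptotic relation valid for all sequences $y\to\infty$ holds for them uniformly in $i$.

{\it Case (a).} For linked $u$ and $y\to\infty$, (15) gives
$$-\log\bar F(y)=H(u)\sim p\log u\sim p\log y+\nu y.\eqno(21)$$
In (12) we have $\log y_i\geqslant\frac12\log(n/R)$, so
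$$\log\frac R{n\bar F(y_i)}\geqslant(1-o(1))\left(\frac{p-2}2\log\frac nR+\nu y_i\right).$$
If $k=0$, then (12) gives $(1+o(1))R\geqslant N/2$. If $k\geqslant1$, then (12) and $\log R=o(R)$ give
$$(1+o(1))R\geqslant\frac{p-2}2\log n+\frac{(nx-s)^2}{2n}+\nu s.$$
In both cases $(1+o(1))R\geqslant B$.

For $x>\nu+d$ take the single term $y=n(x-\nu)\geqslant nd\to\infty$. Since $y\leqslant\sqrt{nN}$, (21) gives
$$R\leqslant\frac{n\nu^2}2+(1+o(1))\left(\frac{p-2}2\log n+p\log\sqrt N+n\nu(x-\nu)\right).$$
Here $\log\sqrt N\leqslant\sqrt nx=o(n\nu x)$ and $n\nu x\leqslant2B$. Thus $R\leqslant(1+o(1))B$.

{\it Cases (b) and (c).} We claim that
$$H(u)\geqslant(1-o(1))\nu\ell(u)\quad\mbox{for every sequence }u\to\infty,\eqno(22)$$
and that some sequence $\bar u$ satisfies
$$H(\bar u)\sim\nu\ell(\bar u),\qquad\ell(\bar u)\to\infty,\qquad\ell(\bar u)=o(n\nu).\eqno(23)$$
In case (c), (22) follows from the definition of $m_\beta$. For (23) take $\bar u=v_\beta/\vartheta$, where $v_\beta$ attains $m_\beta$.

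In case (b) put $L=\log(1/\vartheta)$, $L'=L-\log2$ and $z=\log(1+\vartheta u)$, so that $\nu\ell(u)=4cLz$. If $\vartheta u\geqslant1$, then
$$\log^2u\geqslant4L'(\log u-L')\geqslant4L'z.$$
If $e^2\leqslant u<1/\vartheta$, then $\log^2u\geqslant\vartheta uL^2\geqslant4Lz$, because $u^{-1}\log^2u$ decreases on $[e^2,\infty)$. This gives (22). The choice $\bar u=\vartheta^{-2}$ gives (23).

In both cases $\log u=o(H(u))$. So for linked $u$ and $y\to\infty$ we have
$$g(y)=H(u)+1-2\log y\geqslant(1-o(1))\nu y.$$
By (12) and (13), $(1+o(1))R\geqslant B$. For $x>\nu$ let $y$ be linked with $\bar u$, and take $k=\lceil n(x-\nu)/y\rceil\leqslant n$ copies of $y$. By (23),
$$R\leqslant\frac{n\nu^2}2+kH(\bar u)\leqslant\frac{n\nu^2}2+(1+o(1))\big(n\nu(x-\nu)+\nu y\big)=(1+o(1))B.$$
This completes the proof of (8).

The sequence $\nu+d$ is admissible and satisfies (4) by (8). So $\limsup(\nu+d)/\kappa\leqslant1$ by Theorem 1. For $x=(1+\varepsilon)(\nu+d)$, $\varepsilon>0$, we have
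$$\frac{2B}n=x^2-(x-\nu)^2+d^2\leqslant x^2-\varepsilon^2(\nu+d)^2.$$
The lower bound in (6) then forces $\kappa<x$ for large $n$. Hence $\kappa\sim\nu+d$.\hfill$\Box$\\

\noindent{\bf Proof of Theorem 4.} (i) By Lemma 2 it suffices to show that (4) implies (10). The Lindeberg-Feller theorem gives $E[Y^2;Y>\sqrt n]\to0$. So, if (10) fails, there are $\varepsilon,c_1>0$ such that along a subsequence
$$E[Y^2;\varepsilon/x<Y\leqslant\sqrt n]\geqslant c_1.$$
Let $Z=Y{\bf1}_{\{Y\leqslant\sqrt n\}}\leqslant Y$ and $m=EZ$. Then $-n^{-1/2}\leqslant m\leqslant0$ and ${\rm Var}\,Z\to1$. Fix $\delta\in(0,1)$, and let $Q$ have density $1+h$, where
$$h=(1+\delta)x(Z-m)\geqslant-2Kx.$$
Then $E_QZ=(1+\delta+o(1))x$ and $E_QZ^2\leqslant1+2x(\sqrt n+1)=o(N)$. By Chebyshev's inequality, $Q^n(S_n\geqslant nx)\to1$.

The Kullback-Leibler distance is $D(Q\|P_0)=E\phi(h)$, where $\phi(h)=(1+h)\log(1+h)-h$. The function
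$$\frac{2\phi(h)}{h^2}=2\int_0^1\frac{1-v}{1+vh}dv$$
is strictly decreasing and equals 1 at zero. It is therefore at most $1+o(1)$ for $h\geqslant-2Kx$, and at most $1-c_2$ for $h\geqslant\varepsilon$, where $c_2=c_2(\varepsilon)>0$. On $\{\varepsilon/x<Y\leqslant\sqrt n\}$ we have $h\geqslant(1+\delta)xY\geqslant\varepsilon$. Hence
$$D(Q\|P_0)\leqslant\frac12(1+\delta)^2x^2(1-c_1c_2+o(1)).$$
Apply the entropy inequality $-Q^n(A)\log P_0^n(A)\leqslant nD(Q\|P_0)+\log2$ to $A=\{S_n\geqslant nx\}$. For small $\delta$ the result contradicts (4).

(ii) Let $\psi(s)=\log(1+s^{-r})$. This function is unbounded, and $C=\int_0^\infty\psi^2(s)ds<\infty$. Define $\rho$ by $\rho^r=(1-r)\vartheta/(1-\vartheta)$. Then $Y=(\psi(X_1/\rho)-m)/\sigma$, where
$$0\leqslant m=E\psi(X_1/\rho)\leqslant\rho^r/(1-r)=o(\sqrt\rho),\qquad\sigma^2\sim C\rho.$$
For $v=v_n\to\infty$ it follows that
$$E[Y^2;Y>v]=C^{-1}\int_{\{\psi>m+\sigma v\}}\psi^2(s)ds+o(1).$$
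This tends to zero if and only if $\sigma v\to\infty$. Since $n\sigma^2\to\infty$, Lindeberg's condition holds and (i) applies. Moreover, (10) is equivalent to $x=o(\sigma)$, that is, to $x=o(\vartheta^{1/(2r)})$.

With $z=\sigma y$ we have $\bar F(y)\leqslant\rho(e^z-1)^{-1/r}$. So there is a constant $z_0\geqslant1$ such that $g(y)\geqslant z$ for $z\geqslant z_0$. For $z<z_0$ we have $g(y)\geqslant1\geqslant z/z_0$. Thus $x^*\geqslant\sigma/z_0$, and $x=o(\sigma)$ implies the second condition of (i) as well.\hfill$\Box$\\

\noindent{\bf Appendix. Logarithmic asymptotics for triangular arrays}\\

\noindent{\bf Proof of Proposition 1.} Write $\bar F(y)=P(Y\geqslant y)$ for all real $y$. Let $q(t)=\sup\{y:\bar F(y)\geqslant t\}$, $0<t<1$. This function is nonincreasing, and $q(t)\geqslant y$ if and only if $t\leqslant\bar F(y)$. So we may assume that $Y_{nj}=q(U_j)$ with independent uniform $U_j$.

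Define $\eta=\eta_n>0$ by $\eta^2=\int_0^{x^2}q^2(t)dt$. For each $\varepsilon>0$,
$$\eta^2\leqslant K^2x^2+\varepsilon^2+E[Y^2;Y>\varepsilon/x].$$
Hence $\eta\to0$. By monotonicity,
$$q(t)\leqslant\eta/\sqrt t,\qquad0<t\leqslant x^2.\eqno(24)$$
Suppose that, along a subsequence, some systems have costs bounded by a constant $M$. Then $k\leqslant M$ and $\bar F(y_i)\geqslant e^{-M}/n$, so $\sum y_i=o(\sqrt n)$ by (24). The first term of (11) then tends to infinity, a contradiction. Thus $R\to\infty$.

Put $\tau=\eta R/n\leqslant x^2$. By (24), $q(\tau)\leqslant\sqrt{\eta n/R}$.

{\it Proof of (12).} Take a system of cost at most $R+1$. It has $k_0\leqslant R+1$ terms. If its sum exceeds $nx$, scale it down to have sum $nx$. This does not increase the cost.

First delete all terms not exceeding $\sqrt{\eta n/R}$. Their sum is $o(\sqrt{nR})$. The remaining $k_1$ terms satisfy $\bar F(y_i)<\tau$. Therefore $k_1\log(k_1/(\eta R))\leqslant R+1$, which forces $k_1=o(R)$. Next delete all terms smaller than $2\sqrt{n/R}$. Their sum is again $o(\sqrt{nR})$.

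Initially $nx-\sum y_i\leqslant\sqrt{2n(R+1)}$, so the deletions increase the first term of (11) by $o(R)$. For the $k\leqslant k_1$ terms that are left,
$$\sum_i\log\frac R{n\bar F(y_i)}\leqslant\sum_i\Log\frac{k_0}{n\bar F(y_i)}+k\log\frac Rk,$$
and the last summand is $o(R)$. This proves (12). The system obtained also satisfies $k=o(R)$ and $\bar F(y_i)<\tau$.

{\it The small summands.} Let $\xi=q(U')$, where $U'$ is uniform on $(\tau,1)$, and let $h=\sqrt{R/n}$. Then
$$h|\xi|\leqslant\max(Kh,\sqrt\eta)\to0,\qquad|E\xi|\leqslant\frac{\eta\sqrt\tau}{1-\tau}=o(h),\qquad E\xi^2\to1.$$
Consequently $\log Ee^{\lambda h\xi}=h^2(\lambda^2/2+o(1))$, uniformly for $\lambda$ in bounded sets. Let $W_m$ be a sum of $m$ independent copies of $\xi$. Markov's inequality with $\lambda=\sqrt{2c/R}$ gives
$$P(W_m\geqslant\sqrt{2nc})\leqslant e^{-c+o(R)}\quad\mbox{uniformly in }m\leqslant n,\ 0\leqslant c\leqslant R.\eqno(25)$$

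We also use the following case of the G\"artner-Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). If $R\to\infty$ and $R^{-1}\log Ee^{\lambda RZ_n}\to\lambda^2/2$ for all real $\lambda$, then $R^{-1}\log P(Z_n\geqslant v)\to-v^2/2$ for all $v\geqslant0$. For $m\sim n$ it yields
$$P(W_m\geqslant v\sqrt{nR})=\exp\{-Rv^2/2+o(R)\}.\eqno(26)$$
By monotonicity, (26) is uniform for $v$ in bounded subsets of $[0,\infty)$.

{\it Lower estimate.} Take the system constructed above and $k$ disjoint blocks of $\lfloor n/k\rfloor$ indices. For each choice of one index $j_i$ from the $i$-th block, $i\leqslant k$, consider the following event: $U_{j_i}\leqslant\bar F(y_i)$ for every $i$, all other $U_j$ exceed $\tau$, and these other summands add up to at least $nx-s$. For $k=0$ there is one such event.

These events are disjoint, since $\bar F(y_i)<\tau$, and each of them implies $S_n\geqslant nx$. As $\lfloor n/k\rfloor\geqslant n/R$, we get
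$$P(S_n\geqslant nx)\geqslant(1-\tau)^nP(W_{n-k}\geqslant nx-s)\prod_{i=1}^k\frac{n\bar F(y_i)}R.$$
By $n\tau=o(R)$, (26) and (12), the right side is at least $e^{-(1+o(1))R}$.

{\it Upper estimate.} Put
$$J=\{j:U_j\leqslant\tau\},\qquad W=\sum_{j\notin J}q(U_j),\qquad\Delta=\sum_{j\in J}\log\frac R{nU_j}.$$
Chernoff's bound for the binomial distribution gives $P(|J|\geqslant R)\leqslant(e\eta)^R\leqslant e^{-2R}$.

Suppose that $|J|<R$ and $S_n\geqslant nx$. Consider the system of the positive numbers among $q(U_j)$, $j\in J$. For $j\in J$ we have $\bar F(q(U_j))\geqslant U_j$ and $R/(nU_j)\geqslant1/\eta\geqslant e$. So the cost of this system is at most $W_+^2/(2n)+\Delta$. It is also at least $R$. Hence either $\Delta\geqslant R$ or $W\geqslant\sqrt{2n(R-\Delta)}$.

Given $J$ and $(U_j)_{j\in J}$, the variable $W$ is distributed as $W_{n-|J|}$. By (25), for every $\theta\in(0,1)$,
$$P(S_n\geqslant nx,\,|J|<R)\leqslant e^{o(R)}Ee^{-(R-\Delta)_+}\leqslant e^{-\theta R+o(R)}Ee^{\theta\Delta}.$$
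Finally,
$$Ee^{\theta\Delta}\leqslant\left(1+\int_0^\tau\Big(\frac R{nt}\Big)^\theta dt\right)^n\leqslant\exp\left\{\frac{R\eta^{1-\theta}}{1-\theta}\right\}=e^{o(R)}.$$
Letting $\theta\uparrow1$ gives $P(S_n\geqslant nx)\leqslant e^{-(1-o(1))R}$.\hfill$\Box$\\

\noindent{\bf References}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. {\it Ann. Math. Statist.} {\bf31}, 1015--1027.
\item Dembo, A. and Zeitouni, O. (1998). {\it Large Deviations Techniques and Applications}, 2nd ed. Springer, New York.
\item Eichelsbacher, P. and L\"owe, M. (2003). Moderate deviations for i.i.d. random variables. {\it ESAIM Probab. Stat.} {\bf7}, 209--218.
\item Ermakov, M. S. (2004). On asymptotically efficient statistical inference for moderate deviation probabilities. {\it Theory Probab. Appl.} {\bf48}, 622--641.
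\item Ermakov, M. S. (2026). Parametric statistical inference in the zone of moderate deviation probabilities. arXiv:2604.24736.
\item Frolov, A. N. (2005). On probabilities of moderate deviations of sums of independent random variables. {\it J. Math. Sci.} {\bf127}, 1787--1796.
\item Hahn, M. G. and Klass, M. J. (1997). Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound. {\it Ann. Probab.} {\bf25}, 1451--1470.
\item Inglot, T. (2019). Intermediate efficiency of tests under heavy-tailed alternatives. arXiv:1902.06622.
\item Inglot, T. (2020). Moderate deviation theorem for the Neyman-Pearson statistic in testing uniformity. arXiv:2003.11771.
\item Inglot, T. and Ledwina, T. (1996). Asymptotic optimality of data-driven Neyman's tests for uniformity. {\it Ann. Statist.} {\bf24}, 1982--2019.
\item Inglot, T., Ledwina, T. and \'Cmiel, B. (2019). Intermediate efficiency in nonparametric testing problems with an application to some weighted statistics. {\it ESAIM Probab. Stat.} {\bf23}; arXiv:1806.02020.
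\item Kallenberg, W. C. M. (1983). Intermediate efficiency, theory and examples. {\it Ann. Statist.} {\bf11}, 170--182.
\item Klein, T., Lagnoux, A. and Petit, P. (2020). Large deviation results for triangular arrays of semiexponential random variables. arXiv:2010.09276.
\item Ledoux, M. (1992). Sur les d\'eviations mod\'er\'ees des sommes de variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf28}, 267--280.
\item Merlev\`ede, F. and Peligrad, M. (2009). Functional moderate deviations for triangular arrays and applications. {\it ALEA} {\bf5}; arXiv:0805.0617.
\item Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I, II. {\it Theory Probab. Appl.} {\bf14}, 51--64, 193--208.
\item Nagaev, S. V. (1979). Large deviations of sums of independent random variables. {\it Ann. Probab.} {\bf7}, 745--789.
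\end{list}}

\end{document}
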